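# Mask Traversal Drifts: The Tight Convex Complexity of Omni-Masked Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Omni-Masked Gradient Descent (OMGD) visits every mask–sample pair once per cycle, with the aim of giving masked updates the fast rates of random reshuffling. We show that this aim cannot be met for general convex losses. Consider $M\ge2$ equal disjoint masks, $L$-smooth convex samples, gradient noise $\sigma$ and initial distance $D$. In the standard step-size range, the complexity of reaching a small objective gap $\epsilon$ is $\Theta(ML\sigma D^3\epsilon^{-2})$. Unmasked reshuffling needs only $\mathcal O(\epsilon^{-3/2})$ iterations. Traversal can even be slower than i.i.d. sampling of the same pairs, by the unbounded factor $LD/\sigma$. The lower bound holds on quadratics and for every traversal order, and the exponent 2 persists for arbitrary predetermined step sizes.

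## 1. Introduction

Masked training saves memory by updating part of a model at a time. Yang et al. (2026) observed that independent masks add noise that random reshuffling (RR) cannot cancel. Their method, OMGD, traverses all mask–sample pairs without replacement, so that the first-order errors of a cycle sum to zero. It recovers the RR exponents for stationarity: $\epsilon^{-3}$ for nonconvex objectives, and $\epsilon^{-1}$ in the case they list as convex.

Three points remain unsettled. (i) The second guarantee assumes the Polyak–Łojasiewicz (PL) inequality, so it does not cover general convex losses. (ii) It scales as $\mu^{-3/2}$ in the PL constant, whereas RR with convex samples scales as $\mu^{-1}$. (iii) The advantage over i.i.d. masks is shown on a fixed strongly convex problem, which leaves open whether it is uniform in the conditioning.

This leads to two questions. Can a better analysis, mask design, order or step-size schedule (a) recover the convex RR rate, or (b) at least make traversal as good as i.i.d. sampling?

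Both answers are negative. Masks turn curvature in steep directions into a steady drift along flat ones, and the cancellation built into traversal forces this drift. Our contributions are as follows.

- We prove an $\Omega(\epsilon^{-2})$ lower bound for every traversal order, for both the objective gap and the gradient norm. We also show that the factor $\mu^{-3/2}$ is necessary.
- We prove upper bounds for OMGD. For the convex objective gap, the leading term matches the lower bound in every parameter.
- We deduce that the worst-case dominance of RR over SGD (Liu, 2026) fails once gradients are masked, already with two masks and two samples.

**Table 1.** Leading iteration complexity for an objective gap $\epsilon\to0$. There are $N$ convex samples and $M\ge 2$ equal disjoint masks, and $\kappa=L/\mu$. The last row assumes learning rates at most $1/(MNL)$.

| Method | Convex | Strongly convex |
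|---|---|---|
| Unmasked RR (Liu, 2026) | $\mathcal O(\sqrt{NL}\,\sigma D^2\epsilon^{-3/2})$ | $\tilde{\mathcal O}\big(\sqrt{NL}\,\sigma/(\mu\sqrt\epsilon)\big)$ |
| I.i.d. masks and samples | $\mathcal O(M\sigma^2D^2\epsilon^{-2})$ | – |
| **OMGD, upper bound** | $\mathcal O(ML\sigma D^3\epsilon^{-2})$ | $\tilde{\mathcal O}\big(M\sqrt{(N+\kappa)L}\,\sigma/(\mu\sqrt\epsilon)\big)$ |
| **Any order, lower bound** | $\Omega(ML\sigma D^3\epsilon^{-2})$ | $\Omega\big(M\sqrt{\kappa L}\,\sigma/(\mu\sqrt\epsilon)\big)$ |

## 2. Related Work

**Masked Training.** LISA (Pan et al., 2024) and BAdam (Luo et al., 2024) update a few layers at a time. Sadiev et al. (2022) combined RR with independent compression and found that compression variance removes the gain in their bounds. Yang et al. (2026) proved a lower bound of this kind and designed OMGD to avoid it. Our obstruction appears after that variance has been cancelled exactly. We know of no earlier lower bound that separates mask traversal from unmasked reshuffling.

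**SGD with Random Reshuffling.** For smooth convex samples, $K$ epochs of RR give an error of order $K^{-2/3}$ (Mishchenko et al., 2020), which is tight for constant steps (Cha et al., 2023). Liu (2026) showed that RR is never worse than SGD in the worst case, up to constants.

Several tools come from this literature. Safran and Shamir (2020) correlate the curvature of a quadratic sample with its linear term. Rajput et al. (2022) place instances side by side to defeat all orders. Smith et al. (2021) compute the second-order bias of an unmasked epoch. Our upper bound adapts the coupling idea of Nagaraj et al. (2019). Their argument uses nonexpansive gradient steps, and masked steps can be expansive, so we prove a mean-square substitute.

## 3. Methodology

### 3.1 Problem Formulation

We minimize $F=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $N\ge2$. A *traversal schedule* has $K$ cycles and $T=MNK$ iterations. Cycle $k\in\{0,\dots,K-1\}$ specifies a learning rate $\eta_k\ge0$, nonnegative masks with $\sum_{j=1}^MS^{(j)}=M\mathbf 1$, and an order of $[M]\times[N]$. Put

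$$p_j=S^{(j)}/M,\qquad P_j=\operatorname{diag}(p_j),\qquad h_k=M\eta_k,\qquad \gamma_k=Nh_k .$$

The pair $(j,i)$ performs the update

$$\theta_{t+1}=\theta_t-h_kP_j\nabla f_i(\theta_t).\tag{1}$$

The cycle endpoints are $\theta^{(k)}=\theta_{kMN}$, and the output $\hat\theta$ is a convex combination of iterates. OMGD draws a fresh uniform order in each cycle.

Let $u=\mathbf 1/\sqrt d$, $J=uu^\top$ and $\Pi=I-J$. The *contrast* of a mask family is

$$\frac1d\sum_{j=1}^M\|\Pi p_j\|^2\in[0,1].$$

It vanishes only if every mask is a multiple of $\mathbf 1$, that is, if nothing is masked. Equal disjoint masks have contrast $1-1/M$. Always-active layers and repeated masks reduce the contrast but leave it positive. In the lower bounds, every cycle has contrast at least $\chi>0$, and we write

$$\delta=10^{-4}\chi .$$

Each lower bound holds in both of the following models.

- **Oblivious model.** Masks are arbitrary. The schedule and output weights may be random, but their law does not depend on the problem. The bound holds in expectation on some problem.
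- **Adaptive model.** The parameter consists of $d$ groups, such as layers, with at least $N$ entries each. Masks are constant on groups, and $p_j\in\mathbb R^d$ lists the group values. The bound holds on one problem for all schedules and weights simultaneously, so these may be chosen with full knowledge of the problem.

### 3.2 The Hard Instance

Let $n\le N$ be the smallest power of two exceeding $\lfloor N/2\rfloor$. Fix $\lfloor N/2\rfloor$ nonconstant columns of the $n\times n$ Sylvester–Hadamard matrix. Let $\xi_l$ be their entries in a uniformly random row, so that the $\xi_l$ are centered and orthonormal. Set $s_{2l-1}=\xi_l$ and $s_{2l}=-\xi_l$, with $s_N=0$ if $N$ is odd. Then $\sum_is_i=0$ and $\sum_is_i^2\ge2N/3$. For deterministic $a_i\in[0,1]$, the sum $Z=\sum_ia_is_i$ satisfies

$$\mathbb E_sZ=0,\qquad \mathbb E_sZ^2\le N,\qquad |\mathbb E_s[s_iZ]|\le1.\tag{2}$$

For $0<\mu\le\lambda$ and $R>0$, define

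$$f_i^s(\theta)=\frac\mu2\langle u,\theta\rangle^2+\frac\lambda2(1+s_i)\|\Pi\theta\|^2-\sigma s_i\langle u,\theta\rangle,\qquad\theta_0=Ru.\tag{3}$$

Every sample is a convex, $2\lambda$-smooth quadratic. The average is $F(\theta)=\frac12\theta^\top H\theta$ with $H=\mu J+\lambda\Pi$, which is $\mu$-strongly convex with minimizer $0$. Moreover, $\|\nabla f^s_i-\nabla F\|^2\le\sigma^2+\|\nabla F\|^2$. Thus the assumptions of Yang et al. hold with $C_1=\sigma$ and $C_2=1$.

The motivation for (3) is a Taylor expansion, which the proofs do not use. From a minimizer, the expected second-order displacement of an OMGD cycle is

$$-\frac{h^2}2\sum_{i,j}P_j\nabla^2f_i\,P_j\nabla f_i .$$

If $\nabla^2F\,u=0$, convexity forces $\nabla^2f_i\,u=0$ for all $i$. Without masks, the displacement therefore has no component along $u$. With masks, $P_ju$ need not be a flat direction, and this protection is lost.

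## 4. Theoretical Results

Fix $L,\sigma,D>0$. All proofs are in Appendix A.

**Assumption 4.1 (Convex smooth samples).** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 4.2 (Distance and noise).** $F$ has a minimizer $\theta^*$, with value $F^*$, such that $\|\theta_0-\theta^*\|\le D$ and $\frac1N\sum_i\|\nabla f_i(\theta^*)\|^2\le\sigma^2$.

The key lemma says that every cycle exerts a push away from the solution, on average over $s$, whatever its order.

**Lemma 4.3 (Drift lemma).** *Run a deterministic schedule on (3). Suppose that $\lambda\gamma_k\le\delta$ for all $k$ and that $\mu R\le\delta\sigma/N$. Then $y_k=\mathbb E_s\langle u,\theta^{(k)}\rangle$ satisfies*

$$y_{k+1}\ge(1-\mu\gamma_k)y_k+\rho\gamma_k^2,\qquad \rho=\frac{\chi\lambda\sigma}{6N}.\tag{4}$$

*Every iterate of cycle $k$ satisfies $\mathbb E_s\langle u,\theta_t\rangle\ge y_k-\sigma\gamma_k/(36N)$.*

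In (4), progress is linear in the step and drift is quadratic. This limits what any cycle can gain.

**Theorem 4.4 (Lower bound, convex case).** *Let $0<\ell\le L$ and $\sigma\le N\ell D$, and consider schedules with all $\gamma_k\le1/\ell$. For every $K\ge1$, there is a quadratic problem satisfying Assumptions 4.1–4.2 on which*

$$F(\hat\theta)-F^*\ge\frac\delta{18}\sqrt{\frac{M\ell\sigma D^3}{T}},\qquad\|\nabla F(\hat\theta)\|\ge\frac\delta3\sqrt{\frac{M\ell\sigma D}{T}} .$$

The case $\ell=L$ includes the step sizes in the main theorems of Yang et al. Smaller values of $\ell$ allow larger steps.

**Theorem 4.5 (Lower bound, strongly convex case).** *Let $0<\ell\le L$ and $0<\mu\le\delta\ell$. Consider schedules with all $\gamma_k\le1/\ell$ whose output is a convex combination of cycle endpoints. For every $K\ge1$, there is a $\mu$-strongly convex quadratic problem satisfying Assumptions 4.1–4.2 on which*

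$$F(\hat\theta)-F^*\ge\frac\mu8\min\Big\{D,\ \frac{\delta^2M\ell\sigma}{\mu^2T}\Big\}^2 .$$

Hence a small gap $\epsilon^2$ requires $T=\Omega(ML\sigma\mu^{-3/2}\epsilon^{-1})$ when $\ell=L$ and $\chi\ge1/2$. The PL bound of Yang et al. is therefore optimal in $L$, $C_1$, $\mu$ and $\epsilon$ up to its logarithm, even for convex quadratic samples.

Long steps do not improve the convex exponent.

**Theorem 4.6 (Arbitrary step sizes).** *Let $\sigma\le NLD$, and fix any $\gamma_0,\dots,\gamma_{K-1}\ge0$ in advance. There is a quadratic problem satisfying Assumptions 4.1–4.2 on which*

$$F(\theta_T)-F^*\ge\frac{\delta^3\sigma D}{N\sqrt K}.$$

We next show that the drift is the only additional obstacle at leading order. The following bounds hold for any nonnegative masks summing to $M\mathbf 1$.

**Lemma 4.7 (Descent lemma).** *Under Assumptions 4.1–4.2, let an OMGD cycle with $0<\gamma\le1/(24L)$ map $\theta$ to $\theta^+$. Put $r=\|\theta-\theta^*\|$ and $\Delta=F(\theta)-F^*$. Then*

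$$\mathbb E\|\theta^+-\theta^*\|^2\le r^2-\gamma\Delta+\frac{5L\sigma\gamma^2}{N}r+\frac{20L^3\gamma^3}{N^2}r^2+\frac{4L\sigma^2\gamma^3}{N},\tag{5}$$

$$\mathbb EF(\theta^+)\le F(\theta)-\frac\gamma4\|\nabla F(\theta)\|^2+\frac{10L^2\gamma^3}N(\sigma^2+2L\Delta).\tag{6}$$

**Theorem 4.8 (Upper bounds).** *Suppose that Assumptions 4.1–4.2 hold, and let $\lesssim$ hide absolute constants.*

*(a) With a suitable constant step, the average $\hat\theta$ of the OMGD endpoints $\theta^{(0)},\dots,\theta^{(K-1)}$ satisfies*

$$\mathbb EF(\hat\theta)-F^*\lesssim\sqrt{\frac{L\sigma D^3}{NK}}+\Big(\frac{L\sigma^2D^4}{NK^2}\Big)^{1/3}+\frac{LD^2}{(NK)^{2/3}}+\frac{LD^2}K .$$

*Also, $\min_{k<K}\mathbb E\|\nabla F(\theta^{(k)})\|^2=\mathcal O(1/K)$ when the other parameters are fixed.*

*(b) If $F$ is $\mu$-strongly convex and $K$ is sufficiently large, a suitable constant step and weighted average of endpoints give*

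$$\mathbb EF(\hat\theta)-F^*\lesssim\frac{(N+\kappa)L\sigma^2\log^2K}{\mu^2N^2K^2}+\frac{\mu D^2}{K^3}.$$

Since $NK=T/M$, the leading term in (a) matches Theorem 4.4 with $\ell=L$ and $\chi\ge1/2$. The convex stationarity complexity is likewise $\Theta(\epsilon^{-2})$. Part (b) matches Theorem 4.5 up to logarithms when $\kappa\ge\max\{N,1/\delta\}$.

For comparison, we record the standard SGD bound in the present notation.

**Proposition 4.9.** *Under Assumptions 4.1–4.2, draw the pairs in (1) independently and uniformly. With a suitable constant step, the average iterate satisfies*

$$\mathbb EF(\hat\theta)-F^*\le3\sigma D\sqrt{M/T}+4MLD^2/T .$$

**Remark 4.10.** Let $\chi\ge1/2$. At high accuracy, traversal with $\gamma_k\le1/L$ needs $\Omega(LD/\sigma)$ times as many iterations as i.i.d. sampling in the worst case. If the larger steps $h_k\le1/L$ are allowed, the factor is still $\Omega(LD/(N\sigma))$. Both factors are unbounded.

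## 5. Illustrative Example

The drift can be computed exactly when $d=M=N=2$. Use the two coordinate masks, and let $w$ and $z$ be the difference and the sum of the two coordinates. Take

$$f_1=\tfrac12w^2-z,\qquad f_2=z .$$

The four updates are:

| Mask, sample | New $w$ | Change in $z$ |
|---|---|---|
| $1,\ f_1$ | $(1-h)w+h$ | $h-hw$ |
| $2,\ f_1$ | $(1-h)w-h$ | $h+hw$ |
| $1,\ f_2$ | $w-h$ | $-h$ |
| $2,\ f_2$ | $w+h$ | $-h$ |

Let a cycle start at $w_0$, and let $w'$ and $w''$ be the values seen by the first two updates in the table. The cycle changes $z$ by $h(w''-w')$. Under a uniform order, the contributions of the two $f_2$ updates cancel in expectation, as one sees by swapping their positions. Each $f_1$ update precedes the other with probability $1/2$. Hence

$$\mathbb Ew'=(1-\tfrac h2)w_0-\tfrac h2,\qquad\mathbb Ew''=(1-\tfrac h2)w_0+\tfrac h2 .$$

So $\mathbb Ez$ grows by exactly $h^2$ per cycle, for every $h>0$. Without masks, RR returns $z$ to its starting value after each epoch. With i.i.d. pairs, $z$ is a martingale. The drift thus requires both masking and sampling without replacement. Instance (3) makes it costly by giving the flat direction a small curvature.

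## 6. Conclusion

Mask traversal cancels first-order noise but creates a second-order drift. On convex problems, this drift changes the rate from $T^{-2/3}$ to $T^{-1/2}$, and no order removes it.

The results concern update (1) with a learning rate that is constant within each cycle. They do not cover momentum, Adam or accumulation of full gradients. We have not optimized the constants. The sharp dependence on $N$ remains open for the gradient norm and for steps with $\gamma_k>1/L$.

## Appendix A. Theoretical Details

### A.1 Proof of Lemma 4.3

All expectations are over $s$. Rescale by $x=\sqrt d\,\theta$, so that $\langle u,\theta\rangle$ is the average $\bar x$ of the entries $x(c)$. For a random vector $x$, define

$$\mathsf m(x)=\max_c|\mathbb Ex(c)|,\qquad\mathsf r(x)=\frac1{\sqrt N}\max_c\|x(c)\|_{L^2},\qquad\nu(x)=\max\{\mathsf m(x),\mathsf r(x)\}.$$

In each of these seminorms, $J$, $\Pi$ and $H=\lambda I-(\lambda-\mu)J$ expand by factors at most $1$, $2$ and $2\lambda$. The Hessian of sample $i$ is $H_i=H+s_i\lambda\Pi=(I+s_i\Pi)H$, so

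$$\mathsf r(H_ix)\le3\mathsf r(Hx)\le6\lambda\,\mathsf r(x).$$

Fix a cycle, drop the index $k$, and number its iterates $x_0,\dots,x_m$, where $m=MN$. The starting point $x_0$ may depend on $s$. Put $\beta=\chi\sigma/(360N)$, and note that $\lambda\sigma h\le\delta\sigma/N\le\beta/25$. We maintain the invariant

$$\nu(\mu Jx_0)\le\beta/2,\qquad\nu(\lambda\Pi x_0)\le\beta/2.\tag{7}$$

It holds in the first cycle, where $x_0=R\mathbf 1$ and $\mu R\le\beta/25$. It implies $\nu(Hx_0)\le\beta$.

Let step $t$ use the pair $(j_t,i_t)$, and set

$$q_t=hp_{j_t},\qquad X_t=\sum_{l<t}s_{i_l}q_l,\qquad w_t=x_t-x_0-\sigma X_t .$$

The vectors $q_t$ are deterministic and nonnegative, and they sum to $\gamma\mathbf 1$. Hence each seminorm of $\sum_{t<\tau}q_t\odot v_t$ is at most $\gamma$ times the largest corresponding seminorm of the $v_t$.

Traversal gives $X_m=0$. For $t\le\tau$, each entry of $X_\tau-X_t$ is $h$ times a sum of the form in (2). Therefore

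$$\mathbb EX_t=0,\qquad\mathsf r(X_\tau-X_t)\le h,\qquad\mathsf m(H_{i_t}X_t)\le2\lambda h.\tag{8}$$

The update (1) becomes

$$w_{t+1}-w_t=-q_t\odot H_{i_t}x_t,\qquad x_t=x_0+w_t+\sigma X_t,\qquad w_0=0.\tag{9}$$

**Step 1: Second moments.** Let $\mathsf r_*=\max_t\mathsf r(w_t)$. Then

$$\mathsf r(H_{i_t}x_t)\le3(\beta+2\lambda\mathsf r_*+2\lambda\sigma h)\le9\beta+6\lambda\mathsf r_* .$$

By (9), $\mathsf r_*\le9\gamma\beta+6\lambda\gamma\mathsf r_*$. Since $\lambda\gamma\le10^{-4}$, we get $\mathsf r_*\le10\gamma\beta$ and $\mathsf r(H_{i_t}x_t)\le10\beta$.

Thus $\sum_t\|(w_{t+1}-w_t)(c)\|_{L^2}\le10\sqrt N\gamma\beta$ for every $c$. The same bound holds for the coordinate average, so

$$\sum_t\big\|\big(\Pi(w_{t+1}-w_t)\big)(c)\big\|_{L^2}\le20\sqrt N\gamma\beta.\tag{10}$$

**Step 2: Means.** Summation by parts gives

$$\sum_{t<\tau}s_{i_t}q_t\odot\Pi w_t=\sum_{t<\tau}(X_\tau-X_{t+1})\odot\Pi(w_{t+1}-w_t).$$

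By Cauchy–Schwarz, (8) and (10),

$$\mathsf m\Big(\sum_{t<\tau}s_{i_t}q_t\odot\Pi w_t\Big)\le h\sqrt N\cdot20\sqrt N\gamma\beta=20\gamma^2\beta.\tag{11}$$

Summing (9) and using $\lambda\Pi=\Pi H$ yields

$$-w_\tau=\sum_{t<\tau}q_t\odot H(x_0+w_t)+X_\tau\odot\Pi Hx_0+\lambda\sum_{t<\tau}s_{i_t}q_t\odot\Pi w_t+\sigma\sum_{t<\tau}q_t\odot H_{i_t}X_t .$$

Let $\mathsf m_*=\max_t\mathsf m(w_t)$. By Cauchy–Schwarz, the second term contributes at most $h\sqrt N\cdot2\sqrt N\beta=2\gamma\beta$ to $\mathsf m(w_\tau)$. Together with (8) and (11), this gives

$$\mathsf m_*\le\gamma(\beta+2\lambda\mathsf m_*)+2\gamma\beta+20\lambda\gamma^2\beta+2\lambda\sigma h\gamma .$$

Hence $\mathsf m_*\le10\gamma\beta\le\sigma\gamma/(36N)$. Since $\mathbb EX_t=0$, this proves the claim about iterates inside the cycle.

**Step 3: The drift.** Since $X_m=0$, we have $x_m=(I-\gamma H)x_0+b+e$, where

$$b=-\sigma\sum_tq_t\odot H_{i_t}X_t,\qquad e=-\sum_tq_t\odot H_{i_t}w_t .$$

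Put $\varphi=\lambda\sigma\gamma^2/N$. By (8), $\nu(b)\le6\varphi$. Step 1 gives $\mathsf r(e)\le60\lambda\gamma^2\beta$. Step 2 gives $\mathsf m(e)\le2\lambda\gamma\mathsf m_*+20\lambda\gamma^2\beta\le40\lambda\gamma^2\beta$. Therefore $\nu(e)\le\chi\varphi/6$.

Now expand the identity $\|\Pi X_m\|^2=0$ along the cycle:

$$0=\sum_t\Big(2\langle s_{i_t}q_t,\Pi X_t\rangle+s_{i_t}^2\|\Pi q_t\|^2\Big).$$

This holds for every order. Using $\mathbb E[HX_t]=0$, we obtain

$$\mathbb E\bar b=-\frac{\lambda\sigma}d\,\mathbb E\sum_t\langle s_{i_t}q_t,\Pi X_t\rangle=\frac{\lambda\sigma h^2}2\Big(\sum_is_i^2\Big)\Big(\frac1d\sum_j\|\Pi p_j\|^2\Big)\ge\frac{\chi\varphi}3 .$$

Consequently $\mathbb E\bar x_m\ge(1-\mu\gamma)\mathbb E\bar x_0+\chi\varphi/6$, which is (4).

**Step 4: The invariant.** Since $\varphi=\gamma\lambda\sigma h\le\gamma\beta/25$, we have $\nu(b+e)\le\frac{25}4\varphi\le\gamma\beta/4$. Thus

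$$\nu(\lambda\Pi x_m)\le(1-\lambda\gamma)\frac\beta2+2\lambda\frac{\gamma\beta}4=\frac\beta2,\qquad\nu(\mu Jx_m)\le(1-\mu\gamma)\frac\beta2+\mu\frac{\gamma\beta}4\le\frac\beta2 .$$

So (7) holds at the start of the next cycle. ∎

### A.2 Proofs of Theorems 4.4 and 4.5

**Step 1: Reduction to deterministic schedules.** Suppose that

$$\mathbb E_s\langle u,\hat\theta\rangle\ge r_0>0\tag{12}$$

for every admissible deterministic schedule and choice of weights.

In the oblivious model, average (12) over the randomness of the method. Some fixed $s$ then has $\mathbb E\|\hat\theta\|\ge r_0$.

In the adaptive model, let $s(1),\dots,s(n)$ be the sign vectors given by the $n$ Hadamard rows. Let $\theta^\omega\in\mathbb R^d$ collect the $\omega$th entry of every group, and use the single problem

$$f_i(\theta)=\frac1n\sum_{\omega=1}^nf_i^{s(\omega)}(\sqrt n\,\theta^\omega),\qquad\theta_0^\omega=\frac{Ru}{\sqrt n}.$$

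Any remaining entries start at zero and receive the loss $\frac\mu2\|\cdot\|^2$. This problem has the same smoothness, strong convexity, noise and distance bounds as (3). Along any realized schedule, $\sqrt n\,\theta^\omega$ follows the run on $f^{s(\omega)}$. Jensen's inequality and (12) then give $\|\hat\theta\|\ge r_0$.

In either model, strong convexity yields a gap of at least $\mu r_0^2/2$ and a gradient norm of at least $\mu r_0$.

**Step 2: Theorem 4.5.** Set

$$\lambda=\delta\ell,\qquad R=\min\Big\{D,\ \frac{\delta\lambda\sigma}{\mu^2NK}\Big\}.$$

First suppose that $\mu K\ge\lambda$. Then $\mu R\le\delta\sigma/N$, so Lemma 4.3 applies and gives

$$R-y_{k+1}\le(1-\mu\gamma_k)(R-y_k)+\mu R\gamma_k-\rho\gamma_k^2\le(1-\mu\gamma_k)(R-y_k)+\frac{\mu^2R^2}{4\rho}.$$

Since $y_0=R$ and $0\le1-\mu\gamma_k\le1$, induction shows that for all $k\le K$,

$$R-y_k\le\frac{k\mu^2R^2}{4\rho}\le\frac{3\delta}{2\chi}R\le\frac R2 .$$

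If instead $\mu K<\lambda$, use $f_i=\frac\mu2\|\theta\|^2$ with $\theta_0=Ru$. Each coordinate always retains a fraction at least $1-\mu\sum_k\gamma_k\ge1-\delta$ of its initial value.

In both cases, (12) holds with $r_0=R/2$.

**Step 3: Theorem 4.4.** Apply Step 2 with $\mu=\delta\sqrt{\ell\sigma/(NKD)}$. Then $R=D$, and $\sigma\le N\ell D$ ensures $\mu\le\delta\ell$. In the first case of Step 2, Lemma 4.3 shows that iterates inside a cycle lose at most a further $\sigma/(36N\ell)\le D/36$. The second case already covers all iterates. So (12) holds with $r_0=D/3$ for every convex combination of iterates. ∎

### A.3 Proof of Theorem 4.6

Put $A=\sum_k\gamma_k$, $B=(\sum_k\gamma_k^2)^{1/2}$ and $\ell=\sigma/(ND)\le L$. Then $\max_k\gamma_k\le B\le A\le\sqrt KB$.

If $B\le1/\ell$, Theorem 4.4 gives a gap of at least $\delta\sigma D/(18N\sqrt K)$, which suffices.

Otherwise, take $\lambda=\delta/B$, $\mu=\delta/A$ and $R=D$. Then $\lambda\gamma_k\le\delta$, $\mu\le\lambda\le\delta\ell$ and $\mu R\le\delta\sigma/N$, so Lemma 4.3 applies. Since $\prod_k(1-\mu\gamma_k)\ge1-\delta$, unrolling (4) gives $y_K\ge(1-\delta)(D+\rho B^2)$. By Step 1 of A.2 and the AM–GM inequality, the gap is at least

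$$2\mu(1-\delta)^2D\rho B^2=\frac{(1-\delta)^2\chi\delta^2}3\cdot\frac{\sigma DB}{NA}\ge\frac{\delta^3\sigma D}{N\sqrt K}.\qquad∎$$

### A.4 Proof of Lemma 4.7

Write $\alpha=(j,i)$ for a pair, and let $\|v\|_j^2=v^\top P_jv$. Then $\|P_jv\|\le\|v\|_j\le\|v\|$ and $\sum_j\|v\|_j^2=\|v\|^2$. Since $\sum_\alpha P_j=NI$, coordinatewise Cauchy–Schwarz gives

$$\Big\|\sum_\alpha P_jv_\alpha\Big\|^2\le N\sum_\alpha\|v_\alpha\|_j^2.\tag{13}$$

Put $g=\nabla F(\theta)$, $G^2=\frac1N\sum_i\|\nabla f_i(\theta)\|^2$ and $\Gamma^2=\|g\|^2+G^2/N$. Every convex $L$-smooth $f$ satisfies

$$\|\nabla f(x)-\nabla f(x')\|^2\le2L\big(f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\big).$$

Taking $x=\theta$ and $x'=\theta^*$ gives

$$\|g\|^2\le2L\Delta,\qquad G\le\sigma+\sqrt{2L\Delta},\qquad\Gamma^2\le6L\Delta+2\sigma^2/N.\tag{14}$$

Add a dummy symbol $*$, which performs no update, and order all $MN+1$ symbols uniformly. Define:

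- $Z_\alpha$, the iterate just before $\alpha$;
- $Y$, the iterate at $*$;
- $Y_\alpha$, the iterate at $*$ in the run that skips $\alpha$.

Swapping $\alpha$ and $*$ shows that $Y_\alpha$ and $Z_\alpha$ have the same law. Set

$$V=\mathbb E\|Y-\theta\|^2,\quad W=\frac1N\sum_\alpha\mathbb E\|Y-Y_\alpha\|^2,\quad Q=\frac1N\sum_\alpha\mathbb E\|\nabla f_i(Z_\alpha)-\nabla f_i(\theta)\|_j^2 .$$

**Step 1: Mean-square stability.** Reveal a prefix of the order that contains $\alpha$ but not $*$. Suppose that $l$ pairs remain and that the runs with and without $\alpha$ currently differ by $v$. We claim that the conditional mean of $\|Y-Y_\alpha\|^2$ is at most $2\|v\|^2$.

This is clear for $l=0$. For $l>0$, let $v_{i'}$ be the current difference of $\nabla f_{i'}$ between the two runs, so that $\|v_{i'}\|\le L\|v\|$. The pair $(j',i')$ increases the squared difference by at most

$$2h\|v\|_{j'}\|v_{i'}\|_{j'}+h^2\|v_{i'}\|_{j'}^2 .$$

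These nonnegative quantities, summed over all pairs, total at most $N(2hL+h^2L^2)\|v\|^2\le3\gamma L\|v\|^2$. The next symbol is uniform among $*$ and the $l$ remaining pairs. By induction, the conditional mean is at most

$$\frac{1+2(l+3\gamma L)}{l+1}\|v\|^2\le2\|v\|^2 .$$

Apply the claim just after $\alpha$, where $\|v\|\le h\|\nabla f_i(Z_\alpha)\|_j$. If $*$ precedes $\alpha$, then $Y=Y_\alpha$. Hence

$$W\le4h^2(G^2+Q).\tag{15}$$

**Step 2: Closing the estimates.** Replace $Z_\alpha$ by $Y_\alpha$ in $Q$ and insert $\nabla f_i(Y)$. This gives $Q\le2L^2(V+W)$.

Let $I_\alpha$ indicate that $\alpha$ precedes $*$. Then $Y-\theta=-h\sum_\alpha I_\alpha P_j\nabla f_i(Z_\alpha)$. Since $\mathbb EI_\alpha=1/2$ and $\mathbb EI_\alpha I_{\alpha'}=1/3$ for $\alpha\ne\alpha'$,

$$\mathbb E\Big\|\sum_\alpha I_\alpha P_j\nabla f_i(\theta)\Big\|^2\le\frac{N^2}3\|g\|^2+\frac N6G^2 .$$

With (13), this gives $V\le\frac23\gamma^2\Gamma^2+2\gamma^2Q$. Combining these bounds with (15) yields $Q\le2L^2\gamma^2(\frac{14}3\Gamma^2+6Q)$. Since $\gamma L\le1/24$ and $\Gamma^2\le2G^2$, we conclude that

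$$Q\le10L^2\gamma^2\Gamma^2,\qquad V\le\gamma^2\Gamma^2,\qquad W\le5h^2G^2.\tag{16}$$

**Step 3: One cycle.** We have $\theta^+-\theta=-h\sum_\alpha P_j\nabla f_i(Z_\alpha)$. By (13),

$$\mathbb E\|\theta^+-\theta+\gamma g\|^2\le\gamma^2Q.\tag{17}$$

The equality in law gives $\mathbb E\theta^+-\theta=-\gamma\,\mathbb E\nabla F(Y)+\zeta$, where

$$\zeta=h\sum_\alpha P_j\,\mathbb E[\nabla f_i(Y)-\nabla f_i(Y_\alpha)].$$

By (13) and (16), $\|\zeta\|\le\gamma L\sqrt W\le\sqrt5\,\gamma LhG$. Convexity and smoothness give $\langle\nabla F(Y),\theta-\theta^*\rangle\ge\Delta-\frac L2\|Y-\theta\|^2$. Therefore

$$\mathbb E\|\theta^+-\theta^*\|^2\le r^2-2\gamma\Delta+\big[\gamma LV+2\gamma^2\|g\|^2+2\gamma^2Q\big]+2\sqrt5\,\gamma LhGr .$$

By (14) and (16), the bracket is at most

$$2L\gamma^3\Gamma^2+4L\gamma^2\Delta\le\gamma\Delta/4+4L\sigma^2\gamma^3/N .$$

By (14) and Young's inequality, the last term is at most $5\gamma Lh\sigma r+\gamma\Delta/2+20\gamma L^3h^2r^2$. Substituting $h=\gamma/N$ proves (5).

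Finally, smoothness, $\gamma L\le1$ and (17) give $\mathbb EF(\theta^+)\le F(\theta)-\frac\gamma2\|g\|^2+\frac\gamma2Q$. Inserting (16) and $G^2\le2\sigma^2+4L\Delta$ proves (6). ∎

### A.5 Proof of Theorem 4.8

Write $E_k=\mathbb E\|\theta^{(k)}-\theta^*\|^2$ and $\Delta_k=\mathbb EF(\theta^{(k)})-F^*$.

**(a)** Choose

$$\gamma=\min\Big\{\frac1{24L},\ \sqrt{\frac{ND}{5L\sigma K}},\ \Big(\frac{ND^2}{8L\sigma^2K}\Big)^{1/3},\ \frac1L\Big(\frac{N^2}{40K}\Big)^{1/3}\Big\}.$$

The last three terms of (5) total at most $(Dr+r^2/2+D^2/2)/K\le(r^2+D^2)/K$. Hence

$$E_{k+1}+D^2\le(1+1/K)(E_k+D^2)-\gamma\Delta_k .$$

Divide by $(1+1/K)^{k+1}$, which is at most $3$, and sum over $k<K$. This gives $\sum_{k<K}\Delta_k\le6D^2/\gamma$, and convexity yields the bound on the gap.

Next, multiply (6) for cycle $k$ by $k+1$ and sum. Since $\sum_{k<K}(k+1)(\Delta_k-\Delta_{k+1})\le\sum_{k<K}\Delta_k$,

$$\frac{\gamma K^2}8\min_{k<K}\mathbb E\|\nabla F(\theta^{(k)})\|^2\le\frac{6D^2}\gamma+\frac{10L^2\gamma^3K}N\Big(K\sigma^2+\frac{12LD^2}\gamma\Big).$$

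As $\gamma=\Theta(K^{-1/2})$, the minimum is $\mathcal O(1/K)$.

**(b)** Take $\gamma=32\log K/(\mu K)$, with $K\ge2$ large enough that $\gamma\le1/(24L)$ and $320L^3\gamma^2\le\mu N^2$. In (5), use $\Delta\ge\mu r^2/2$ and

$$\frac{5L\sigma\gamma^2}Nr\le\frac{\gamma\mu}{16}r^2+\frac{100L^2\sigma^2\gamma^3}{\mu N^2}.$$

With $\Xi=(4N+100\kappa)L\sigma^2/N^2$, this gives

$$E_{k+1}\le(1-\gamma\mu/8)E_k-\gamma\Delta_k/2+\gamma^3\Xi .$$

Sum with weights $(1-\gamma\mu/8)^{K-1-k}$, whose total is at least one. The corresponding weighted average of endpoints has expected gap at most $2D^2/(\gamma K^4)+2\gamma^2\Xi$, as required. ∎

### A.6 Proof of Proposition 4.9

Let $h\le1/(4L)$, and define $r$, $\Delta$ and $G$ at $\theta_t$. By (14), one step satisfies

$$\mathbb E\big[\|\theta_{t+1}-\theta^*\|^2\mid\theta_t\big]\le r^2-\frac{2h}M\Delta+\frac{h^2}MG^2\le r^2-\frac hM\Delta+\frac{2h^2\sigma^2}M .$$

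Summing over $t<T$ bounds the expected gap of the average iterate by $MD^2/(hT)+2h\sigma^2$. Take $h=\min\{1/(4L),\,(D/\sigma)\sqrt{M/T}\}$. ∎
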